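# THE RESOLVENT OF A RANDOM NEURAL NETWORK: A DETERMINANT APPROACH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short proof of the deterministic equivalent of Louart and Couillet for the resolvent of a single hidden layer network with random input weights. We work with a determinant in place of the resolvent. Its mean is known exactly, and its logarithm is Lipschitz in each neuron. These two facts yield the theorem under its original assumptions, together with an exponential tail bound. The proof needs no trace lemma, no leave-one-out expansion of the resolvent, and no stability analysis of the fixed-point equation.

***Index Terms*—** Neural networks, random matrix theory, deterministic equivalents, expected determinants.

## 1. INTRODUCTION

Random matrix theory has become a standard means of predicting how large neural networks behave. Many of its predictions rest on replacing the resolvent of a random Gram matrix by a deterministic matrix, defined through a fixed-point equation. For extreme learning machines [1], Louart and Couillet stated such a result in [2, Theorem 1], with a heuristic derivation. The rigorous treatments known to us, for this network [3] and for related covariance models [4–9], rely on rank-one updates of the resolvent and on the concentration of quadratic forms.

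We follow another route, which starts from work on determinantal sampling. There, resolvent formulas become exact once the sample is reweighted by a determinant [10–12]. Our observation is that, for the present network, the logarithm of this determinant has bounded fluctuations, even when the dimension is proportional to the sample size. The exact formula for its mean then controls the resolvent of the original sample, through one application of the Cauchy–Schwarz inequality.

Specifically, we prove [2, Theorem 1] in full: almost sure convergence, for every bounded deterministic test matrix, with no condition on the mean of the weights. All ingredients beyond textbook inequalities are proved below.

## 2. SYSTEM SETTING

The network has $n$ neurons, an activation function $\sigma$ applied entry-wise, and a random weight matrix $W\in\mathbb R^{n\times p}$. Deterministic data $X\in\mathbb R^{p\times T}$ produce the features $\Sigma=\sigma(WX)$. For a fixed ridge parameter $\gamma>0$, let

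$$
Q=\Big(\frac1T\Sigma^{\mathsf T}\Sigma+\gamma I\Big)^{-1},\qquad 
\Phi_X=\mathrm E\Big[\frac1n\Sigma^{\mathsf T}\Sigma\Big],\qquad
\bar Q=\Big(\frac nT\frac{\Phi_X}{1+\delta}+\gamma I\Big)^{-1},
$$

where $I=I_T$ and $\delta\ge0$ solves $\delta=\frac1T\operatorname{tr}\Phi_X\bar Q$. We want to show that $\frac1T\operatorname{tr}A(Q-\bar Q)\to0$ almost surely, for deterministic $A$ of bounded operator norm.

It helps to let the number of neurons vary. Extend the i.i.d. rows $w_1^{\mathsf T},\dots,w_n^{\mathsf T}$ of $W$ to an infinite i.i.d. sequence, and set

$$
u_i=\frac{\sigma(X^{\mathsf T}w_i)}{\sqrt T},\qquad 
C=\mathrm E[u_1u_1^{\mathsf T}]=\frac{\Phi_X}{T},\qquad 
S_k=\sum_{i=1}^k u_iu_i^{\mathsf T}.
$$

For $k\ge0$ and $Z\in\mathbb R^{T\times T}$, define

$$
D_k(Z)=\det(Z+S_k),\qquad Q_k=(\gamma I+S_k)^{-1},
$$

so that $Q=Q_n$.

## 3. MAIN RESULTS

As in [2], the ratios $n/T$ and $p/T$ stay bounded away from zero and infinity as $T\to\infty$. The norm $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

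### 3.1. Concentration of measure preliminaries

The hypotheses are those of [2]. The constants $\kappa,K,\lambda>0$ do not depend on the dimensions, and we may take $\kappa\ge1$.

**Assumption 1** (Weights)**.** *The rows of $W$ are i.i.d. with law $\mu_W$. For every Borel set $B$ with $\mu_W(B)\ge\frac12$ and every $t>0$, the set $B_t=\{x:\exists y\in B,\ \|x-y\|\le t\}$ satisfies $1-\mu_W(B_t)\le\kappa e^{-Kpt^2}$.*

**Assumption 2** (Activation)**.** *$\sigma$ is $\lambda$-Lipschitz.*

**Assumption 3** (Data)**.** *$\|X\|\le\kappa\sqrt p$.*

We use them only through the following standard consequence (see [13]). With $c=8\kappa^3\lambda^2/K$, every $L$-Lipschitz function $f:\mathbb R^T\to\mathbb R$ satisfies

$$
\mathrm E\,e^{f(u_1)-\mathrm Ef(u_1)}\le e^{cL^2/T}. \tag{1}
$$

To check this, note that $f(u_1)$ is an $L\lambda\kappa\sqrt{p/T}$-Lipschitz function of $w_1$. Let $m$ be a median of $f(u_1)$, and let $v=\kappa^2\lambda^2L^2/(KT)$. Assumption 1, applied to the sets $\{f(u_1)\le m\}$ and $\{f(u_1)\ge m\}$, gives $\mathrm P(|f(u_1)-m|>s)\le2\kappa e^{-s^2/v}$. In particular, $C$ is finite. Integrating this tail shows that the symmetric variable $\xi=f(u_1)-f(u_2)$ has $\mathrm E\xi^{2j}\le4^j\cdot2\kappa\,j!\,v^j\le j!\,(8\kappa v)^j$ for $j\ge1$. By Jensen's inequality, the left side of (1) is at most $\mathrm Ee^{\xi}=\sum_j\mathrm E\xi^{2j}/(2j)!\le e^{8\kappa v}$, as claimed.

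Our first proposition says that the arithmetic and harmonic means of the determinant are comparable. The idea of comparing a random determinant with its mean through concentration of its logarithm appears in [14].

**Proposition 1** (Fluctuations of the determinant)**.** *Under Assumptions 1–3, for every $k\ge0$,*

$$
\mathrm E[D_k(\gamma I)]\;\mathrm E[D_k(\gamma I)^{-1}]\le e^{2ck/(\gamma T)}.
$$

*Proof.* For any symmetric $G\succeq\gamma I$,

$$
\log\det(G+uu^{\mathsf T})=\log\det G+\log\big(1+\|G^{-1/2}u\|^2\big).
$$

Since $r\mapsto\log(1+r^2)$ is 1-Lipschitz, $F=\log D_k(\gamma I)$ is $\gamma^{-1/2}$-Lipschitz in each $u_i$. Hence $F_i=\mathrm E[F\mid u_1,\dots,u_i]$ is also $\gamma^{-1/2}$-Lipschitz in $u_i$, and (1) gives

$$
\mathrm E\big[e^{\pm(F_i-F_{i-1})}\mid u_1,\dots,u_{i-1}\big]\le e^{c/(\gamma T)}.
$$

Applying this for $i=k,\dots,1$ yields $\mathrm Ee^{\pm(F-\mathrm EF)}\le e^{ck/(\gamma T)}$. Multiply the two bounds. ∎

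### 3.2. Deterministic Equivalent

The second ingredient is a known identity. It goes back to [15], and its Poisson form is found in [16, 11].

**Proposition 2** (Mean of the determinant)**.** *For every $Z\in\mathbb R^{T\times T}$ and $z\in\mathbb R$,*

$$
\sum_{k\ge0}\frac{z^k}{k!}\,\mathrm E[D_k(Z)]=e^z\det(Z+zC).
$$

*Proof.* Write $\det(Z+zC)=\sum_ja_jz^j$. Column $\ell$ of $Z+S_k$ is $Ze_\ell+\sum_{i\le k}u_iu_i^{\mathsf T}e_\ell$. Expand $D_k(Z)$ by multilinearity in the columns. A term that uses the same $u_i$ twice has two parallel columns, so it vanishes. In every other term the columns are independent, so taking the expectation replaces each $u_iu_i^{\mathsf T}e_\ell$ by $Ce_\ell$. There are $k!/(k-j)!$ ways to assign distinct indices $i$ to $j\le k$ given columns. Thus $\mathrm E[D_k(Z)]/k!=\sum_{j\le k}a_j/(k-j)!$, which is the coefficient of $z^k$ in $e^z\det(Z+zC)$. ∎

We now combine the two propositions in three steps.

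**Step 1: the fixed-point equation specifies a mean.** Put $\tau=n/(1+\delta)$, so that $\bar Q=(\gamma I+\tau C)^{-1}$. Let $\nu_1,\dots,\nu_T\ge0$ be the eigenvalues of $C$. The equation $\delta=\operatorname{tr}C\bar Q$ is equivalent to

$$
\tau+\sum_{j=1}^T\theta_j=n,\qquad\theta_j=\frac{\tau\nu_j}{\gamma+\tau\nu_j}. \tag{2}
$$

The left side is continuous and strictly increasing in $\tau$, vanishes at $0$, and is at least $\tau$. So (2) has exactly one solution $\tau\in(0,n]$. Hence $\delta\ge0$ exists and is unique. It is positive unless $\Phi_X=0$.

By Proposition 2, for every positive definite $Z$ the numbers

$$
\pi_k(Z)=\frac{e^{-\tau}\tau^k}{k!}\,\frac{\mathrm E[D_k(Z)]}{\det(Z+\tau C)},\qquad k\ge0,
$$

form a probability distribution. For $Z=\gamma I$, the same proposition gives its generating function:

$$
\sum_{k\ge0}\pi_k(\gamma I)z^k=e^{\tau(z-1)}\prod_{j=1}^T(1-\theta_j+\theta_jz).
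$$

This is the law of a sum of independent Poisson$(\tau)$ and Bernoulli$(\theta_j)$ variables. By (2), its mean is $n$ and its variance is at most $n$. (Tuning $\tau$ to prescribe this mean is an idea from [11, 12].) By Chebyshev's inequality, it puts mass at least $3/4$ on the integers within $2\sqrt n$ of $n$. There are at most $5\sqrt n$ such integers, so we can fix a deterministic $k\ge0$ with

$$
|k-n|\le2\sqrt n,\qquad\pi_k(\gamma I)\ge\frac1{7\sqrt n}. \tag{3}
$$

**Step 2: perturb the determinant.** Let $H$ be deterministic and symmetric, with $\|H\|\le\gamma/2$. By (3), $\pi_k(\gamma I+H)\le1\le7\sqrt n\,\pi_k(\gamma I)$. Written out, this reads

$$
\frac{\mathrm E[D_k(\gamma I+H)]}{\mathrm E[D_k(\gamma I)]}\le7\sqrt n\,\det(I+H\bar Q). \tag{4}
$$

On the other hand, $\det(I+HQ_k)=D_k(\gamma I+H)/D_k(\gamma I)$. The Cauchy–Schwarz inequality, Proposition 1 with $k\le3n$, and (4) therefore give

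$$
\begin{aligned}
\mathrm E\big[\det(I+HQ_k)^{1/2}\big]
&\le\Big(\mathrm E[D_k(\gamma I+H)]\;\mathrm E[D_k(\gamma I)^{-1}]\Big)^{1/2}\\
&\le b\,\det(I+H\bar Q)^{1/2},
\end{aligned} \tag{5}
$$

where $b=\sqrt7\,n^{1/4}e^{3cn/(\gamma T)}$.

For $R=Q_k$ or $R=\bar Q$, the matrix $HR$ is similar to $R^{1/2}HR^{1/2}$. Its eigenvalues are thus real, and of modulus at most $\|H\|/\gamma\le\frac12$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le\frac12$, inequality (5) implies

$$
\mathrm E\exp\Big(\frac12\operatorname{tr}H(Q_k-\bar Q)\Big)\le b\,\exp\Big(\frac{T\|H\|^2}{2\gamma^2}\Big). \tag{6}
$$

Now let $\|A\|\le1$ and $0<\varepsilon\le1$. As all the resolvents are symmetric, we may replace $A$ by its symmetric part. Take $H=\pm\frac{\gamma\varepsilon}2A$ in (6). Markov's inequality gives

$$
\mathrm P\Big(\frac\gamma T\big|\operatorname{tr}A(Q_k-\bar Q)\big|>\varepsilon\Big)\le2b\,e^{T\varepsilon^2/8-T\varepsilon^2/4}=2b\,e^{-T\varepsilon^2/8}. \tag{7}
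$$

**Step 3: return to $n$ neurons.** The matrix $Q-Q_k=Q(S_k-S_n)Q_k$ has rank at most $|k-n|\le2\sqrt n$. Its norm is at most $1/\gamma$, because $Q$ and $Q_k$ both lie between $0$ and $I/\gamma$. Hence $\gamma|\operatorname{tr}A(Q-Q_k)|\le2\sqrt n$.

Together with (7), this proves (8) below. Since $n/T$ is bounded, the right side of (8) is summable for each fixed $\varepsilon$, and $2\sqrt n/T\to0$. The Borel–Cantelli lemma and a rescaling of $A$ complete the proof of the following theorem.

**Theorem 1** (Deterministic Equivalent)**.** *Let Assumptions 1–3 hold. The equation $\delta=\frac1T\operatorname{tr}\Phi_X\bar Q$ has a unique nonnegative solution, which is positive if $\Phi_X\ne0$. For deterministic $A\in\mathbb R^{T\times T}$ of bounded operator norm,*

$$
\frac1T\operatorname{tr}A(Q-\bar Q)\to0\quad\text{almost surely.}
$$

*Moreover, for all $n,p,T$, all $\|A\|\le1$ and all $0<\varepsilon\le1$,*

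$$
\mathrm P\Big(\frac\gamma T\big|\operatorname{tr}A(Q-\bar Q)\big|>\varepsilon+\frac{2\sqrt n}T\Big)\le6\,n^{1/4}e^{3cn/(\gamma T)}\,e^{-T\varepsilon^2/8}. \tag{8}
$$

### 3.3. Comparison with the Resolvent Method

The shortest earlier argument of this kind that we know is Yaskov's [6]. It treats only isotropic rows and $A=I$, assumes the concentration of quadratic forms, and quotes the concentration of the resolvent trace. To reach Theorem 1, the resolvent method has the following tasks.

1. **Prove a trace lemma**, as in [3, Lemma 1]. Here we only apply (1) to a Lipschitz function, and never estimate a quadratic form.
2. **Expand the resolvent one neuron at a time and bound the errors**, as in [7, Section 5]. Here this is replaced by Proposition 2, which is exact.
3. **Pass from an approximate fixed point to the true one**, as in [7, Section 6], or control an interpolation path, as in [8, 9]. Here no approximate equation arises, since (2) serves only to compute a mean.
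4. **Show that the resolvent trace concentrates.** Here (6) controls bias and fluctuations together, and the only martingale argument is that of Proposition 1.
5. **Control the mean of the features.** Here the mean and the norm of $\Phi_X$ enter no estimate.

The last task is a real one, because Assumption 1 is invariant under translation. Take $n=p=T$, $\sigma(t)=t$, $X=\sqrt T\,I$ and $w_i\sim\mathcal N(\sqrt T e_1,I/T)$. Assumptions 1–3 hold, and $\sqrt T\,u_1=Te_1+g$ with $g$ standard Gaussian. Yet

$$
\|u_1\|^2-\tfrac1T\operatorname{tr}\Phi_X=2g_1+\|g\|^2/T-1
$$

does not tend to zero. The trace lemma as stated in [2, Proposition 2] thus needs an extra hypothesis, and a proof built on it needs a further step, such as centering. The proof above covers this example unchanged.

## 4. CONCLUDING REMARKS

Theorem 1 follows from an exact formula for the mean of a determinant and a bound on its fluctuations. The network enters only through the second of these, and there is room to spare. The same proof gives almost sure convergence for any i.i.d. vectors with finite second moments for which the product in Proposition 1 is $e^{o(T)}$, uniformly in $k\le3n$. This may help with the discontinuous activations raised in [2].

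Taking $\varepsilon=4\sqrt{\log T/T}$ in (8) gives the almost sure rate $O(\sqrt{\log T/T})$. Under their additional hypotheses, resolvent proofs give finer information, including faster rates and estimates of bilinear forms [3, 7]. We have not treated bilinear forms, nor the training and test errors announced separately in [2, Proposition 3]. It would be interesting to obtain these from determinants as well.
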